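# Exact Inference is Hard for a Single Lifted Explanation with Distance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted explanation graphs describe the explanations of a probabilistic query by variables and constraints over an ordered population. Nampally and Ramakrishnan gave recurrences for graphs with the frontier subsumption property, solvable in $O(|\psi|\,n^k)$ time for a graph $\psi$, $n$ individuals and $k$ variables. We study graphs with one explanation, which asks for at most $k$ heads at prescribed distances among $n$ coin tosses. The distances are part of the input and may grow with $n$. These graphs meet the definition of frontier subsumption, yet the recurrences can return the wrong value. We prove that there is an absolute constant $k$ for which the exact probability is $\#\mathrm P_1$-hard, for a fair coin and for every other fixed rational bias in $(0,1)$. Equivalently, the sensitivity of a spaced seed is hard to compute at constant weight. For each $k\ge3$ we give an algorithm with running time $2^{O(n^{1-1/(k-1)}\log n)}$. When the bias is part of the input, time $2^{O(n^{1-\varepsilon})}$ for one $\varepsilon\in(0,1)$ and all $k$ would put $\mathrm{NTIME}(2^m)$ in deterministic time $2^{O(2^{(1-\varepsilon/2)m})}$.

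## 1 Introduction

**Background.** Systems such as PRISM compute the probability of a query from a graph of its explanations. Nampally and Ramakrishnan (2016) lifted these graphs. A node may refer to the random variable with index $X$, where $X$ ranges over an ordered population of size $n$. Indices are tied together by constraints $X<Y\pm c$ and $X=Y\pm c$, with $c\le n+1$.

From a graph $\psi$ they derive recurrences that can be solved in $O(|\psi|\,n^k)$ time, where $k$ bounds the number of variables on a path. Their correctness theorem states that the solution is the probability of the query, provided $\psi$ has a syntactic property called *frontier subsumption*.

**Driving Problem.** One might hope that a better method removes this proviso and handles every graph in time polynomial in $n$, with an exponent depending on the graph's size. *We show that, unless $\#\mathrm P_1\subseteq\mathrm{FP}$, this is impossible even for a single explanation over a single fair coin.*

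**Illustration.** Consider the query "two consecutive tosses show heads", with graph
$$\bigl(\{X,Y\}:Y=X+1,\ \ (\mathtt{toss},X)[\,\mathtt h:(\mathtt{toss},Y)[\mathtt h:1,\ \mathtt t:0],\ \ \mathtt t:0\,]\bigr).$$
It has frontier subsumption, and retains it if the constraint is written $X<Y,\ Y<X+2$. For four fair tosses the recurrences return $\frac14(1+\frac12+\frac14)=\frac7{16}$. The true probability is $\frac8{16}$. The recurrences commit to the first head and so overlook the outcome $\mathtt{hthh}$.

The correctness theorem therefore needs a stronger hypothesis. This particular query is easily handled by an automaton. Our main result is that queries of the same form, with more heads and longer distances, encode every $\#\mathrm P_1$ computation.

**State of the Art, and Our Solution.** A set of prescribed distances is known in bioinformatics as a *spaced seed*. Its size is its *weight*, and the probability of the query is its *sensitivity*. Computing sensitivity is NP-hard (Li et al. 2006; Ma and Li 2007). Those reductions store the input in a seed whose weight grows with the input, so they are consistent with an $n^{O(k)}$ algorithm.

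At constant weight, the difficulty is that the query is monotone. We can make the outcomes that falsify it correspond to covers of a cycle by tiles, and make the perfect covers encode computations. But any cover remains a cover when a tile is added, and with a fair coin the perfect covers carry a negligible share of the probability. We cancel the contribution of all other covers modulo a large power of a prime, using an integer combination of queries with different population sizes.

**Distances vs. Order.** Our bounds concern exact inference on the graph language, with equality constraints whose constants grow with $n$. If the distances are bounded, an automaton suffices. If each distance between consecutive heads is only bounded from below, the probability is a binomial tail. The source language Param-Px compares instances only by $=$, $\ne$ and $<$, and we make no hardness claim for the graphs its programs generate.

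**Contributions.** We prove two results.

1. For an absolute constant $k$, the probability of one explanation with at most $k$ heads at given distances is $\#\mathrm P_1$-hard at every fixed rational bias in $(0,1)$ (Theorem 9).
2. For each fixed $k$, the exponent $n$ of ground enumeration can be lowered to a smaller power of $n$. With the bias as input, a power bounded away from $1$ for all $k$ would give a similar saving for all of $\mathrm{NTIME}(2^m)$ (Theorem 10).

Section 2 defines the queries, Section 3 gives the reduction, and Section 4 states the bounds. Section 5 discusses related work. The longer proofs are in the appendix.

## 2 Pattern Queries

Intervals such as $[0,L)$ are sets of integers, and $X+S=\{x+s:x\in X,\ s\in S\}$.

**Definition 1 (Pattern query).** A *pattern* is a set of integers $S=\{0=s_1<\dots<s_k\}$, and $k$ is its *weight*. Its graph has bound variables $X_1,\dots,X_k$ and constraints $X_j=X_1+s_j$ for $j\ge2$. The $\mathtt h$-edges form the path $(\mathtt{toss},X_1),\dots,(\mathtt{toss},X_k),1$, and all $\mathtt t$-edges lead to $0$.

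Let $H(S,n,p)$ be the probability that $n$ independent tosses, each heads with probability $p$, show heads on some translate of $S$. The problem $\mathrm{HEADS}_k$ is to compute $H(S,n,p)$ exactly, given $n$ in unary and a pattern $S\subseteq[0,n)$ of weight at most $k$. □

There are $L=n-\max S$ translates, so inclusion–exclusion gives
$$1-H(S,n,p)=\sum_{X\subseteq[0,L)}(-1)^{|X|}\,p^{|X+S|}.\tag{1}$$

**Lemma 1 (Frontier subsumption).** *The graph of every pattern has the frontier subsumption property as defined by Nampally and Ramakrishnan.*

For a variable $X_j$, their definition requires $E_1\sigma_1\subseteq E_2\sigma_2$. Here $E_2$ is the only explanation of the graph, and $E_1$ is its part below $X_j$. The mapping $\sigma_1$ is formed from the strict inequalities between variables that occur in the constraint, so it is empty. The mapping $\sigma_2$ changes only $X_j$, which does not occur in $E_1$. This proves the lemma. Our hardness proofs do not depend on it.

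**Complexity classes.** The class $\#\mathrm P_1$ consists of the $\#\mathrm P$ functions with unary input (Valiant 1979). It contains a function that is hard for the class under polynomial-time Turing reductions (see Beame et al. 2015, Lemma 3.8). If $\#\mathrm P_1\subseteq\mathrm{FP}$ then $\mathrm E=\mathrm{NE}$ (Book 1974). This is the appropriate class here: $\mathrm{HEADS}_k$ has only polynomially many inputs of each size, so NP-hardness would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 3 Encoding Local Rules in Patterns

### 3.1 Rules and Tiles

**Definition 2 (Rule).** A *rule* is a finite alphabet $\Sigma$ with a relation $R\subseteq\Sigma^{\nu+1}$. An *instance* consists of a length $A$ and offsets $\delta_1,\dots,\delta_\nu\in[1,A]$. A *solution* is a map $x:\mathbb Z_A\to\Sigma$ such that
$$(x_t,x_{t+\delta_1},\dots,x_{t+\delta_\nu})\in R\quad\text{for all }t.$$
We write $N$ for the number of solutions. □

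Throughout this section the rule is fixed and $R\neq\emptyset$. Record the whole tuple at position $t$ as one letter $y_t\in R$. Solutions then correspond bijectively to sequences $y:\mathbb Z\to R$ in which $y_t=y_{t+A}$, and component $i$ of $y_t$ equals component $0$ of $y_{t+\delta_i}$. Written bit by bit, these conditions are
$$f_i(y_t)=f'_i(y_{t+d_i})\qquad(1\le i\le r,\ t\in\mathbb Z).\tag{2}$$
The number $r\ge1$ and the maps $f_i,f'_i:R\to\{0,1\}$ depend only on the rule, and $d_i\in[1,A]$. Because (2) includes $y_t=y_{t+A}$, the bits $f'_i(a)$ determine $a$.

**Definition 3 (Tiles).** Put
$$w=4r+1,\qquad M=4w+2+2r,\qquad \Lambda=MA,\qquad D=2\Lambda.$$
The *frame* is
$$F=[0,w)\ \cup\ [2w,3w+1)\ \cup\ [3w+1+2r,M)\ \cup\ [M+w,M+2w).$$
Its outer intervals, of length $w$, are the *left* and *right keys*. Its inner intervals, of length $w+1$, are the *bodies*. Between the bodies lie the $2r$ *slots* $o(i,\beta)=3w+1+2(i-1)+\beta$, for $1\le i\le r$ and $\beta\in\{0,1\}$.

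The *tile* $T_a$, for $a\in R$, consists of $F$ and the $2r$ *loose cells*
$$o(i,f'_i(a))\quad\text{and}\quad Md_i+o(i,1-f_i(a))\qquad(1\le i\le r).$$
The translate $z+T_a$ has *base* $z$. □

The tiles are distinct subsets of $[0,D]$, each with exactly $M$ cells. The number $M$ does not depend on the instance.

**Lemma 2 (Rigidity).**

*(a) There are exactly $MN$ tilings of $\mathbb Z$ by translates of the tiles, and all have period $\Lambda$.*

*(b) Suppose a family of translates covers each cell of $[u,v]$ exactly once. If $z$ and $z+\Lambda$ lie in $[u+4D,v-4D]$, then the same tiles have base $z$ and base $z+\Lambda$.*

### 3.2 From Tiles to a Pattern

A population is an interval, but our cancellation argument needs a cycle. We can simulate a cycle if we also admit parts of tiles.

**Definition 4 (Pieces and covers).** A *piece* is a nonempty subset of a tile, and $\mathcal U$ is the set of pieces. With $C=|R|M8^M$, the *multiplicity* of a piece $U$ is $\mu_U=2C^{M-|U|}$. A *cover* of $\mathbb Z_L$ is a set $\mathcal C\subseteq\mathcal U\times\mathbb Z_L$ such that the sets $z+U$, for $(U,z)\in\mathcal C$, have union $\mathbb Z_L$. □

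**Lemma 3 (Wrapping).** *There is a constant $k$, depending only on the rule, with the following property. For every instance and every $L>D$, one can construct in time polynomial in $L$ a pattern $S$ of weight at most $k$, with $\max S<2kL$, such that*
$$|X+S|=\sum_{U\in\mathcal U}\mu_U\,\bigl|(X-U)\bmod L\bigr|\qquad\text{for all }X\subseteq[0,L).$$

Fix a bias $p\in(0,1)$ and put
$$\lambda=p^{-2}-1,\qquad \rho_U=\frac{p^{-\mu_U}-1}{\lambda}=\sum_{0\le j<\mu_U/2}p^{-2j}.$$
Whole tiles have $\rho_U=1$. For $G\ge3$ define
$$Y_G(\zeta)=\sum_{\text{covers }\mathcal C\text{ of }\mathbb Z_{G\Lambda}}\zeta^{\,|\mathcal C|-GA}\prod_{(U,z)\in\mathcal C}\rho_U .$$
A cover has at least $G\Lambda/M=GA$ members, with equality exactly when it is a tiling by whole tiles. So $Y_G$ is a polynomial, and Lemma 2(a) gives $Y_G(0)=MN$.

**Lemma 4 (Covers).** *Let $L=G\Lambda$ with $G\ge3$, let $S$ be the pattern of Lemma 3, and let $n=L+\max S$. Then*
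$$1-H(S,n,p)=p^{L\sum_U\mu_U}\,\lambda^{GA}\,Y_G(\lambda).$$

To see this, select each pair $(U,z)$ independently with probability $1-p^{\mu_U}$. The right side is the probability that the selection is a cover. A set $X$ is entirely uncovered exactly when no pair $(U,z)$ with $z\in X-U$ is selected. By Lemma 3, this has probability $p^{|X+S|}$. Inclusion–exclusion and (1) prove the lemma.

### 3.3 Cancelling the Imperfect Covers

Inference yields $Y_G(\lambda)$, while we want $Y_G(0)$. For a fair coin $\lambda=3$, so one query gives $MN$ modulo $3$. The next two lemmas raise the modulus to any power of $3$.

**Lemma 5 (Transfer matrix).** *For every instance and rational $p\in(0,1)$ there is a square matrix $B(\theta)$ over $\mathbb Q[\theta]$ such that*
$$\operatorname{tr}B(\theta)^G=Y_G(\theta^M)\quad(G\ge3),\qquad B(0)^{31}=B(0)^{30}.$$

The matrix is exponentially large, but the reduction never constructs it.

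**Lemma 6 (Amplification).** *Let $B(\theta)$ be a square matrix over $\mathbb Q[\theta]$ with $B(0)^{31}=B(0)^{30}$. For $h\ge1$ let*
$$P_h(x)=x^{30h}\sum_{j=0}^{h-1}\binom{30h+j-1}{j}(1-x)^j .$$
*Then $\operatorname{tr}P_h(B(\theta))\equiv\operatorname{tr}B(0)^{30}\pmod{\theta^h}$.*

**Theorem 7 (Correctness of the reduction).** *For every rule there is a constant $k$ such that $N$ can be computed in time polynomial in $A$ with an oracle for $\mathrm{HEADS}_k$, in either of two ways:*

*(a) at any one fixed rational bias $p\in(0,1)$, using populations $n=O(A^2)$;*

*(b) at rational biases of $O(\log n)$ bits, using a population $n=O(A)$.*

## 4 Lower Bounds for Lifted Inference

Rules are invariant under rotation, whereas a computation needs a starting point. The following lemma supplies one.

**Lemma 8 (Origin).** *There is a rule, some of whose letters are called marked, with the following property. For all odd primes $q<q'<2q$ it has an instance of length $A=qq'$, with offsets among $\pm1,\pm q,\pm q'$ modulo $A$, in which exactly $A$ solutions contain a marked letter. These solutions are rotations of one another, and each has exactly one marked position.*

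With an origin, a fixed rule can check the computation table of a Turing machine. Theorem 7 then gives the main result.

**Theorem 9 (Hardness of lifted inference).** *There is a constant $k$ such that, for every fixed rational $p\in(0,1)$, the problem $\mathrm{HEADS}_k$ is $\#\mathrm P_1$-hard under polynomial-time Turing reductions. In particular, counting the binary strings of length $n$ that avoid one given pattern of at most $k$ ones is $\#\mathrm P_1$-complete, with $(S,n)$ coded as one unary number.*

Thus, unless $\#\mathrm P_1\subseteq\mathrm{FP}$, no algorithm computes the probability of every closed lifted explanation graph in time $f(|\psi|)\,n^{f(|\psi|)}$, for any function $f$, where $|\psi|$ counts nodes. By Lemma 1 the same holds for the graphs with frontier subsumption.

We next compare the best possible running time with enumeration of all $2^n$ outcomes.

**Theorem 10 (Exponent of lifted inference).** *Let the bias be a rational input of $O(\log n)$ bits.*

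*(a) For each $k\ge3$, $\mathrm{HEADS}_k$ can be solved in time $2^{O(n^{1-1/(k-1)}\log n)}$.*

*(b) Let $0<\varepsilon<1$. If for every $k$ the problem $\mathrm{HEADS}_k$ can be solved in time $2^{O(n^{1-\varepsilon})}$, then*
$$\mathrm{NTIME}(2^m)\subseteq\mathrm{DTIME}\bigl(2^{O(2^{(1-\varepsilon/2)m})}\bigr).$$
*The same conclusion follows if, for a fair coin alone, every $\mathrm{HEADS}_k$ can be solved in time $2^{O(n^{(1-\varepsilon)/2})}$.*

Exhaustive search simulates $\mathrm{NTIME}(2^m)$ in time $2^{O(2^m)}$. Unless that exponent can be lowered by a fixed power, the optimal power of $n$ in part (a) tends to $1$ as $k$ grows.

## 5 Related Work and Discussion

The closest results concern spaced seeds. Keich et al. (2004) compute sensitivity in time exponential in the number of unconstrained positions of the seed. Li et al. (2006) and Ma and Li (2007) prove NP-hardness and give a randomized approximation scheme. Nicolas and Rivals (2008) prove that it is NP-complete to decide whether a seed can be avoided with a given number of mismatches. Viewing an avoiding string as a cover by translates, and merging several shapes into one seed, are ideas from this line of work. Its hardness proofs use unbounded weight. To our knowledge, hardness at bounded weight was not known for any bias.

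Beame et al. (2015) give a conjunctive query whose symmetric weighted model count is $\#\mathrm P_1$-hard. They handle the monotonicity of conjunctive queries with negative weights, which can then be removed by interpolation over varying positive weights. Theorem 9 has one unary relation and one fixed probability, but uses built-in distances. Garrabrant and Pak (2015) meet a similar obstacle for pattern-avoiding permutations, and obtain hardness through counts modulo $2$.

Tóth et al. (2026) prove that two-variable logic over an ordered domain is liftable with access to the $c$-th successor, for constant $c$. A pattern query is a two-variable sentence over at most $k-1$ such successor relations. Theorem 9 therefore shows that their result does not extend to a fixed number of distances given in the input, unless $\#\mathrm P_1\subseteq\mathrm{FP}$.

Several of our tools are classical. Interlocking tiles that enforce matching conditions go back to Golomb (1970). The polynomial $P_h$ is a modulus-amplifying polynomial in the sense of Toda (1991), in the form used by Beigel and Tarui (1994). Applying it to a matrix is an instance of idempotent lifting. Theorem 10(a) uses the standard region-growing construction of separators. What we add is the wrapping lemma, and the use of idempotent lifting on a transfer matrix to recover an exact count at a fixed bias.

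The constant $k$ in Theorem 9 is very large. Weight $2$ is tractable, since the tosses split into independent chains, and we do not know the complexity at weight $3$. We also leave open the rate at which the optimal exponent approaches $1$, and whether Theorem 10(b) holds for a fair coin without halving the exponent.

## Appendix A: Proofs

### Lemma 2 (Rigidity)

*Proof.* Suppose $[u,v]$ is covered exactly once. Consider a tile with base $z\in[u+D,v-2D]$. Every tile meeting $[z,z+D]$ lies inside $[u,v]$, so these tiles are pairwise disjoint.

The chosen tile has two holes of length $w$, namely $z+[w,2w)$ and $z+[M,M+w)$. Each is flanked on both sides by cells of its frame. Let $I$ be one of them.

Over all letters there are at most $4r$ possible offsets of a loose cell from the base. For each offset, at most one tile has a loose cell at that offset inside $I$. Otherwise two bases would be less than $w$ apart, and their left keys would overlap.

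Since $w>4r$, some cell of $I$ lies in an interval of another tile's frame. That interval avoids the flanking cells, so it is contained in $I$. Bodies are too long, so it is a key and equals $I$.

- **Case 1: $I$ is the right hole.** A right key would belong to a tile with base $z-w$, whose first body overlaps that of the chosen tile. So the key is a left key, and $z+M$ is a base.
- **Case 2: $I$ is the left hole.** A left key would belong to a tile with base $z+w$, and again the first bodies overlap. So the key is a right key, and $z-M$ is a base.

We may assume $v-u\ge8D$, as (b) is otherwise vacuous. Start from the tile covering $u+2D$, with base $z_0$. By the two cases, every point of $z_0+M\mathbb Z$ in $[u+D,v-2D]$ is a base. The frames at these bases cover $[u+2D,v-2D]$ except for their slots. The slots form runs of length $2r<w$, which cannot hold a key. So no other tile has its base in $[u+2D,v-3D]$.

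Let $y_t$ be the letter of the tile with base $z_0+Mt$. Consider the $i$-th pair of slots of tile $t+d_i$, and suppose it lies in $[u+3D,v-3D]$. It receives exactly two loose cells: one at slot $f'_i(y_{t+d_i})$ and one at slot $1-f_i(y_t)$. Both slots are covered exactly once if and only if (2) holds for $i$ and $t$. The conditions (2) include $y_t=y_{t+A}$, which proves (b).

Applied to arbitrarily long intervals, the argument shows that every tiling of $\mathbb Z$ has the form $\{z_0+Mt+T_{y_t}:t\in\mathbb Z\}$, with $z_0\in[0,M)$ and $y$ satisfying (2). Conversely, every such family is a tiling. This proves (a). □

### Lemma 3 (Wrapping)

*Proof.* Let $\mathcal V=\{-U:U\in\mathcal U\}$, with $\mu_{-U}=\mu_U$. This family is closed under nonempty subsets, and $|\mathcal V|\le|R|2^M$. For $V=\{v_1<\dots<v_q\}\in\mathcal V$ and $0\le j<q$, define the *rotation*
$$V^j=\{v_{j+1},\dots,v_q,\ v_1+L,\dots,v_j+L\}.$$
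Every rotation has diameter less than $L$.

Fix $X\subseteq[0,L)$. For a finite nonempty set $W$ put
$$e(W)=|X+W|,\qquad i(W)=|\{y\in\mathbb Z:y-W\subseteq X\}|.$$
Let $e^\circ$ and $i^\circ$ be the corresponding quantities in $\mathbb Z_L$. We claim that
$$i^\circ(V)=\sum_{j=0}^{q-1}i(V^j).\tag{3}$$
Indeed, $y-V^j\subseteq[0,L)$ holds exactly for $y\in[v_q,v_1+L)$ when $j=0$, and for $y\in[v_j+L,v_{j+1}+L)$ when $j\ge1$. These intervals partition $[v_q,v_q+L)$, a complete system of residues. On the $j$-th interval, $y-V^j$ is the reduction of $y-V$ modulo $L$. This gives (3).

Inclusion–exclusion and its dual give
$$e^\circ(V)=\sum_{\emptyset\ne V'\subseteq V}(-1)^{|V'|+1}i^\circ(V'),\qquad i(W)=\sum_{\emptyset\ne W'\subseteq W}(-1)^{|W'|+1}e(W').$$
Substitute (3) into the first identity, and then apply the second. A nonempty subset of a rotation of $V'$ is a translate of a rotation of a subset of $V'$, and $e$ is invariant under translation. Hence
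$$e^\circ(V)=\sum_{j=0}^{q-1}e(V^j)+\Delta_V .$$
Here $\Delta_V$ is a sum of at most $M4^M$ terms of the form $\pm e(\text{a rotation of a proper subset of }V)$. The list of terms does not depend on $X$.

Multiply by $\mu_V$ and sum over $\mathcal V$. The term $e(V^j)$ receives the coefficient $\mu_V$, plus corrections from proper supersets of $V$. Such supersets have multiplicity at most $\mu_V/C$. So the corrections have total absolute value at most
$$|\mathcal V|\,M4^M\,\mu_V/C\le\mu_V .$$
Every coefficient is therefore an integer in $[0,2\mu_V]$, and those of whole tiles equal $2$. We obtain
$$\sum_{V\in\mathcal V}\mu_V\,e^\circ(V)=e(W_1)+\dots+e(W_J)$$
for a nonempty list of rotations, independent of $X$. Their total size is at most $k=4|R|\,2^MM^2C^M$.

Translate $W_l$ so that its minimum is $2(l-1)L$, and let $S$ be the union of the translates. Then $X+W_l\subseteq[2(l-1)L,\,2lL)$. These sets are disjoint, so $|X+S|=\sum_l e(W_l)$, as required. □

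### Lemma 5 (Transfer matrix)

*Proof.* Describe a selection of pieces by a word whose letter $\sigma_z\subseteq\mathcal U$ is the set of pieces with base $z$. For a window $(\sigma_0,\dots,\sigma_D)$, let
$$c=\sum_{d=0}^{D}\bigl|\{U\in\sigma_{D-d}:d\in U\}\bigr|.$$
This is the number of times its last cell is covered. Give the window weight $0$ if $c=0$, and otherwise the weight
$$\theta^{\,c-1}\prod_{U\in\sigma_D}\rho_U\,\theta^{\,M-|U|}.$$

Let $K(\theta)$ be indexed by words of length $D$. Its entry from $(\sigma_0,\dots,\sigma_{D-1})$ to $(\sigma_1,\dots,\sigma_D)$ is this weight, and all other entries are $0$. Put $B=K^\Lambda$.

The trace of $K^L$ sums, over cyclic words of length $L$, the product of the window weights. Only covers contribute. The numbers $c$ add up to the total size of the selected pieces, so the exponent of $\theta$ for a cover $\mathcal C$ is $M|\mathcal C|-L$. With $L=G\Lambda$ this gives $\operatorname{tr}B^G=Y_G(\theta^M)$.

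At $\theta=0$, a window has weight $1$ if $c=1$ and $\sigma_D$ contains only whole tiles. Otherwise it has weight $0$. Call a word *legal* if all its windows have weight $1$. An entry of $B(0)^j$ counts the legal words of length $(j+2)\Lambda$ with prescribed first and last $D$ letters.

In a legal word $\sigma_1\cdots\sigma_J$, the cells of $[2D+1,J]$ are covered exactly once, by whole tiles. By Lemma 2(b), the word has period $\Lambda$ on $(12\Lambda,\,J-8\Lambda]$. So legal words of lengths $32\Lambda$ and $33\Lambda$ have the respective forms
$$\alpha\beta^{12}\gamma\quad\text{and}\quad\alpha\beta^{13}\gamma,\qquad|\alpha|=12\Lambda,\ \ |\beta|=\Lambda,\ \ |\gamma|=8\Lambda.$$
For given $\alpha,\beta,\gamma$, these two words have the same set of windows and the same first and last $D$ letters. Inserting one copy of $\beta$ is therefore a bijection, and $B(0)^{30}=B(0)^{31}$. □

### Lemma 6 (Amplification)

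*Proof.* The sum in the definition of $P_h$ is the expansion of $x^{-30h}$ in powers of $1-x$, truncated before degree $h$. Hence $P_h\equiv1\pmod{(1-x)^h}$, and $P_h^2-P_h$ is divisible by $\bigl(x^{30}(1-x)\bigr)^h$.

Every entry of $B^{30}(1-B)$ is divisible by $\theta$. So $E=P_h(B)$ satisfies $E^2\equiv E\pmod{\theta^h}$.

Differentiate with respect to $\theta$ and work modulo $\theta^{h-1}$. We get $E'\equiv E'E+EE'$. Multiplying on the left by $E$ gives $EE'E\equiv0$. Therefore
$$\operatorname{tr}E'\equiv2\operatorname{tr}(EE')\equiv2\operatorname{tr}(E^2E')=2\operatorname{tr}(EE'E)\equiv0 .$$
Since the coefficients are rational, $\operatorname{tr}E\equiv\operatorname{tr}E(0)\pmod{\theta^h}$.

Finally, every monomial of $P_h$ has degree at least $30$, so $E(0)=P_h(1)\,B(0)^{30}=B(0)^{30}$. □

### Theorem 7 (Correctness of the reduction)

*Proof.* Take $k$ from Lemma 3. It does not depend on $p$.

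**Part (a).** Write $p=p_1/p_2$ in lowest terms, so that $\lambda=(p_2^2-p_1^2)/p_1^2$. The numerator is at least $3$. Let $\ell$ be one of its prime factors. Then $\ell\nmid p_1$.

Let $\mathbb Z_{(\ell)}$ be the ring of rationals with denominator prime to $\ell$. We have $\lambda\in\ell\,\mathbb Z_{(\ell)}$, and every $Y_G$ has coefficients in $\mathbb Z_{(\ell)}$.

Choose $g=O(A)$ with $2^g>M|\Sigma|^A$, and put $h=Mg$. Write $P_h(x)=\sum_Gc_Gx^G$. The $c_G$ are integers, computable in polynomial time, and they vanish unless $30h\le G<31h$. Lemmas 5 and 6 give
$$\sum_Gc_G\,Y_G(\theta^M)\equiv Y_{30}(0)=MN\pmod{\theta^{Mg}}.$$
So the polynomial $\sum_Gc_GY_G(\zeta)-MN$ lies in $\zeta^g\,\mathbb Z_{(\ell)}[\zeta]$. Substituting $\zeta=\lambda$ yields
$$\sum_Gc_G\,Y_G(\lambda)\equiv MN\pmod{\ell^g}.$$

By Lemma 4, each $Y_G(\lambda)$ is obtained from one oracle call, with $n=O(G\Lambda)=O(A^2)$. Since $0\le MN<\ell^g$, the residue determines $N$.

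**Part (b).** Take $G=3$, so that $n=O(A)$. The function $H(S,n,p)$ is a polynomial in $p$ of degree at most $n$. Interpolate it from its values at $p=j/(n+2)$ for $1\le j\le n+1$.

By Lemma 4 we then know $Y_3(\lambda)$ as a rational function of $p$. At $p=1$ we have $\lambda=0$ and every $\rho_U$ is finite. So the value there is $MN$. □

### Lemma 8 (Origin)

*Proof.* A letter consists of four bits $u_t,v_t,u'_t,v'_t$, and is marked if $u_t=u'_t=1$. Impose the following conditions, together with those obtained by exchanging primed and unprimed symbols, including $q$ and $q'$:

- $u_{t+q}=u_t$ and $u_tu_{t+1}=0$;
- if $u_t=0$, then $v_t=v_{t-1}$;
- if $u_t=1$, then $v_t=u'_t$ and $v_{t-1}=u'_{t-q}$.

Suppose a solution has a marked letter. Then $u$ and $u'$ are nonconstant, with prime periods $q$ and $q'$.

Let $t-d$ and $t$ be consecutive ones of $u$, so that $2\le d\le q$. The track $v$ carries $u'_{t-d}$ forward to position $t-1$, so $u'_{t-d}=u'_{t-q}$. The same holds with $t+jq$ in place of $t$, and these numbers run through all residues modulo $q'$. Hence $u'$ is invariant under a shift by $q-d$. This forces $q'\mid q-d$, and so $d=q$.

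Symmetrically, every distance $d'$ between consecutive ones of $u'$ satisfies $q\mid q'-d'$. So $d'\in\{q',\,q'-q\}$. The distances cannot all equal $q'-q$, because $2\le q'-q<q'$ and $q'$ is prime. Hence one of them equals $q'$, and then all do.

Thus $u$ indicates one residue class modulo $q$, and $u'$ indicates one class modulo $q'$. Each of the $A$ choices of classes determines $v$ and $v'$ and satisfies all the conditions. The Chinese remainder theorem gives the remaining claims. □

### Theorem 9 (Hardness of lifted inference)

*Proof.* We first explain how to use the origin.

**Anchored solutions.** Extend the rule of Lemma 8 by further tracks and conditions. Let $N_1$ count the solutions of the extended rule, and let $N_0$ count those of the same rule with marked letters forbidden. Then $(N_1-N_0)/A$ counts the *anchored* solutions, whose mark is at position $0$. Theorem 7 applies to both rules. By Bertrand's postulate, $A$ can be chosen above any required length and within a constant factor of it.

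Number the positions of an anchored solution by $[0,A)$. Conditions may use a fixed number of the following tests, with parameters $e,e'\in[1,A)$ supplied as offsets.

- The test $t=e$ looks for the mark at offset $-e$.
- The test $t<e$ reads a track that is $1$ at the mark, is $0$ at position $e$, and elsewhere copies its predecessor.
- The test $(t\bmod e)<e'$ reads a track that agrees with the test $t<e'$ for $t<e$, and elsewhere copies its own value at offset $-e$.

These auxiliary tracks are uniquely determined, so they do not change the count.

**Computation tables.** Fix a $\#\mathrm P_1$-hard function in $\#\mathrm P_1$. It counts the accepting paths of a one-tape nondeterministic machine on input $1^m$. Let $T$, polynomial in $m$, exceed the sum of $m$ and the running time by at least $3$, and take $A>T^2$.

Write a $T\times T$ computation table on the positions $[0,T^2)$, row by row, with a border symbol in column $0$. Put a fixed symbol on all remaining positions. The head cell of each row also names the transition taken next. Halting configurations repeat, with a unique idle transition.

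The tests above prescribe the border and the initial configuration. Apart from the choice of its next transition, cell $t+T$ is determined by cells $t-1$, $t$ and $t+1$. We forbid a non-accepting head in the last row. All this is one fixed rule, and its anchored solutions correspond bijectively to accepting paths. Theorem 7(a) now gives hardness, with the same $k$ for every $p$.

For membership, a pair $(S,n)$ of weight at most $k$ can be coded by a number of size $n^{O(k)}$. A machine decodes it, guesses the string and checks that it avoids $S$. □

### Theorem 10 (Exponent of lifted inference)

*Proof.* **Part (a).** Join two positions if their difference lies in $S-S$. Each translate of $S$ is then a clique. A walk of at most $\varrho$ steps changes the position by $\sum_{j\ge2}z_js_j$ with $|z_j|\le\varrho$. So a ball of radius $\varrho$ has at most $(2\varrho+1)^{k-1}$ vertices.

Consider an induced subgraph with $v$ vertices. If $v$ is below a constant depending on $k$, enumerate all outcomes. Otherwise take the largest $\varrho$ with $(2\varrho+1)^{k-1}\le v/2$, and grow balls $B_0\subseteq\dots\subseteq B_\varrho$ around any vertex. Some $i<\varrho$ has $|B_{i+1}|\le v^{1/\varrho}|B_i|$. Make $B_i$ a part, put $B_{i+1}\setminus B_i$ into a separator, delete $B_{i+1}$, and repeat on the remaining graph.

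The parts have at most $v/2$ vertices, and no edge joins two parts. The separator has size at most
$$(v^{1/\varrho}-1)\,v=O\bigl(v^{1-1/(k-1)}\log v\bigr).$$

Sum over the outcomes on the separator. Each translate of $S$ meets at most one part, so the conditional probability of avoiding $S$ factors over the parts. Recurse on each part. The number of calls satisfies
$$Q(v)\le2^{O(v^{1-1/(k-1)}\log v)}\,Q(v/2),$$
and each call takes polynomial time. Summing the exponents gives the bound.

**Part (b).** Let $\mathcal L\in\mathrm{NTIME}(2^m)$ and $\kappa=\lceil2/\varepsilon\rceil$. We use two published results.

- For $x\in\{0,1\}^m$ there is a 3-CNF formula $\varphi_x$ with $2^m\,\mathrm{poly}(m)$ clauses and variables that is satisfiable exactly when $x\in\mathcal L$. Its $i$-th clause is computable from $(x,i)$ in time $\mathrm{poly}(m)$ (Tourlakis 2001; Fortnow et al. 2005; see Williams 2014, Section 3).
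- Every permutation of the grid $[0,b)^\kappa$ is a product of at most $(2\kappa-1)b$ rounds of disjoint swaps of neighbours (Alon et al. 1994).

Choose the least $b$ for which $I=b^\kappa$ is at least $2^m$ and at least the number of literal occurrences in $\varphi_x$. Then $I=2^m\,\mathrm{poly}(m)$.

A *record* consists of an $m$-bit string, an index, a variable name and a truth value. We have $x\in\mathcal L$ exactly when there are lists $\alpha,\alpha'$ of $I$ records such that $\alpha'$ is a permutation of $\alpha$ and the following hold.

1. All records $\alpha_i$ carry the same string, and their indices start at $0$ and increase by one. In $\alpha_x$, where $x$ is read as a binary number, the string equals the index.
2. If $i$ numbers a literal occurrence in the formula for the carried string, then $\alpha_i$ names its variable. The values in the three records of each clause satisfy that clause.
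3. The list $\alpha'$ is sorted by variable name, and neighbours with the same name have the same value.

Indeed, condition 1 forces the string to be $x$, condition 3 makes the values a consistent assignment, and condition 2 makes it satisfy $\varphi_x$. Conversely, a satisfying assignment gives such lists, with a dummy variable in the surplus records.

The three conditions are a conjunction, over $i$, of one test. It reads $\alpha_i,\alpha_{i+1},\alpha_{i+2},\alpha'_i,\alpha'_{i+1}$, the number $m$ in unary, and flags for $i=0$, $i=x$, $i=I-2$ and $i=I-1$. It ignores records beyond the end of the list. A fixed deterministic one-tape machine performs this test. Choose $\omega=\mathrm{poly}(m)$ larger than both its running time and the record length.

We now describe anchored solutions. Use $\omega+2\kappa b$ rows of length $\omega I$, each cut into $I$ strips of $\omega$ cells.

*Routing track.* Each strip holds one padded record and a label $d\in\{0,\pm1,\pm b,\dots,\pm b^{\kappa-1}\}$, which is constant along the strip. The strip $d$ places away must lie in the same row and have label $-d$. Except in the last row, the record is copied to that place in the next row. Thus the last row is a permutation of the first, and by the routing result every permutation can occur. These two rows are $\alpha$ and $\alpha'$.

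*Machine track.* Each column of strips holds a computation table of the test, which must accept. Its initial tape is copied from the routing track using a fixed number of offsets. The flags, the number $m$, and the row and strip boundaries come from the position tests in the proof of Theorem 9.

The resulting rule depends only on $\mathcal L$ and $\kappa$. The instance has length
$$A=O\bigl(\omega I(\omega+\kappa b)\bigr)=2^{(1+1/\kappa)m}\,\mathrm{poly}(m),$$
and it has an anchored solution exactly when $x\in\mathcal L$.

Under the first hypothesis apply Theorem 7(b), and under the fair-coin hypothesis apply Theorem 7(a). In both cases the anchored solutions are counted in time $2^{O(A^{1-\varepsilon})}$. Since $(1+1/\kappa)(1-\varepsilon)<1-\varepsilon/2$, the conclusion follows. □

## References

Alon, N., Chung, F. R. K., and Graham, R. L. 1994. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.* 7, 513–530.

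Beame, P., Van den Broeck, G., Gribkoff, E., and Suciu, D. 2015. Symmetric weighted first-order model counting. In *PODS*. arXiv:1412.1505.

Beigel, R. and Tarui, J. 1994. On ACC. *Computational Complexity* 4, 350–366.

Book, R. V. 1974. Tally languages and complexity classes. *Information and Control* 26, 186–193.

Fortnow, L., Lipton, R., van Melkebeek, D., and Viglas, A. 2005. Time-space lower bounds for satisfiability. *J. ACM* 52, 835–865.

Garrabrant, S. and Pak, I. 2015. Pattern avoidance is not P-recursive. arXiv:1505.06508.

Golomb, S. W. 1970. Tiling with sets of polyominoes. *J. Combinatorial Theory* 9, 60–71.

Keich, U., Li, M., Ma, B., and Tromp, J. 2004. On spaced seeds for similarity search. *Discrete Applied Math.* 138, 253–263.

Li, M., Ma, B., and Zhang, L. 2006. Superiority and complexity of the spaced seeds. In *SODA*.

Ma, B. and Li, M. 2007. On the complexity of the spaced seeds. *J. Comput. Syst. Sci.* 73, 1024–1034.

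Nampally, A. and Ramakrishnan, C. R. 2016. Inference in probabilistic logic programs using lifted explanations. arXiv:1608.05763.

Nicolas, F. and Rivals, E. 2008. Hardness of optimal spaced seed design. *J. Comput. Syst. Sci.* 74, 831–849.

Toda, S. 1991. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.* 20, 865–877.

Tóth, J., Kuang, Q., Zou, K., Kůla, V., Wang, Y., Wang, Y., and Kuželka, O. 2026. Weighted first-order model counting over ordered domains. arXiv:2608.10877.

Tourlakis, I. 2001. Time-space tradeoffs for SAT on nonuniform machines. *J. Comput. Syst. Sci.* 63, 268–287.

Valiant, L. G. 1979. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8, 410–421.

Williams, R. 2014. Nonuniform ACC circuit lower bounds. *J. ACM* 61, 1, Article 2.
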